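\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\R{\mathbb{R}}
\def\Y{\mathcal{Y}}
\def\independent{\perp\!\!\!\perp}

\title{Limits of mean-centric sensitivity analysis for principal ignorability:\\ how many regressions does it take to respect the outcome distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Sensitivity analyses for principal ignorability (PI) often see the control-arm outcome through one or two regressions, such as a conditional mean and variance. With a non-binary outcome they can then imply complier means that no division of the observed distribution into compliers and noncompliers could produce. We determine how far this mean-centric approach can be repaired by adding regressions. We allow $k$ regressions of arbitrary transformations of the outcome, chosen in advance, and require that the analysis conflict with no outcome distribution on a given interval. Its \textit{reach} is the fraction of the way from PI to the sharp bounds that it covers in the worst case over these distributions. Counting the mean, five regressions are necessary and sufficient for positive reach. Any number of moments, together with three arbitrary transformations, still has reach zero. For every $k\ge5$ and every principal score $\pi\in(0,1)$, the best reach $R$ satisfies $R/(1-R)\asymp\pi(1-\pi)k^{3/2}$, with absolute constants. For two interval-valued outcomes analyzed jointly, the reach is zero for every finite $k$. The same limits govern how tightly trimming bounds can be computed from prespecified regressions.
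\end{abstract}

\section{Introduction}

In a study with one-sided noncompliance, the control arm mixes two principal strata \cite{FR}, compliers and noncompliers, and the data do not say who is which. Principal ignorability (PI) \cite{JS,DL} separates the mixture by assuming that, given covariates, the two strata have the same mean outcome under control. A sensitivity analysis lets these means differ and tracks the consequences for the complier and noncomplier average causal effects (CACE and NACE).

Nguyen, Stuart, Scharfstein and Ogburn \cite{NSSO} developed such analyses indexed by an odds ratio, a generalized odds ratio (GOR), a mean ratio (MR) or a standardized mean difference (SMD). They call their approach \textit{mean-centric}. It uses the control outcome only through its conditional mean and, for the SMD, its conditional variance. These regressions are fit once and serve for all values of the sensitivity parameter.

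They also point out a drawback. Unless the outcome is binary, the implied stratum means may be impossible given the observed outcome distribution, even when they lie within the outcome's range. The remedy they suggest is to work with the whole conditional distribution. This leaves a question. Is the whole distribution needed, or would a few more regressions do?

\subsection{Our contribution}

We answer this question for outcomes that range over an interval, bounded or not. We consider every sensitivity model that uses the control outcome through $k$ regressions $\E[f_j(Y)\mid X,Z=0]$, where the $f_j$ are Borel functions fixed in advance and include the outcome itself. A model is \textit{conflict-free} if the stratum means it implies are possible whatever the outcome distribution. A model that never leaves PI is trivially conflict-free, so we also ask how far the model can move. Its \textit{reach} is the fraction of the distance from PI to the sharp bounds that it covers for every outcome distribution. There are three main results about conflict-free models.

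\begin{enumerate}
\item For one outcome, positive reach is possible if and only if $k\ge5$. Transformations that are differentiable almost everywhere, such as powers, splines and bin indicators, do not help: four others are needed however many of these are included (Proposition~\ref{p:five}).
\item For one outcome and $k\ge5$, the odds of the best reach are of exact order $\pi(1-\pi)k^{3/2}$, uniformly in $k$ and in the principal score $\pi$ (Proposition~\ref{p:rate}).
\item For two outcomes analyzed jointly, no finite $k$ gives positive reach (Proposition~\ref{p:two}).
\end{enumerate}

We also record a simple correction that makes the GOR analysis conflict-free, and show how a five-regression analysis of a bounded outcome can be estimated without quantiles or densities.

\subsection{Related work}

The sharp bounds are the trimming bounds of Horowitz and Manski \cite{HM}; see also \cite{ZR,Lee}. Sensitivity models that preserve the observed distribution by using all of it include those of \cite{GBH,FDF}. Two recent papers are closest to ours. Park, Lu and Yang \cite{PLY} give a distributional sensitivity model for PI, estimated with conditional quantiles, and show that keeping only the mean and range can widen its bounds substantially. Chen, Harhay and Li \cite{CHL} derive sharp sets under restrictions on mean ratios, and for non-binary outcomes estimate conservative outer bounds from means. These papers compare one regression with the full distribution. We are not aware of earlier results on what the best $k$ regressions can achieve.

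Bounds from a given list of moments are classical \cite{KS}, and our Propositions~\ref{p:dual} and~\ref{p:gor} use the duality and the extremal distributions of that theory. Our main results optimize over the list. Elicitation complexity \cite{FK} also counts the summaries needed to recover a tail mean, but it concerns exact recovery.

Several proof ideas come from elsewhere. The constructions use curves whose squared increments are comparable to $|y-t|$. Such curves are due to Assouad \cite{As} and Kahane \cite{Ka}. Kahane's have relative error $O(1/n)$ in dimension $n$, which is not enough for Proposition~\ref{p:rate}, so the Appendix builds the curves we need. That auxiliary construction uses nearly orthogonal vectors, as in Kashin's work on widths \cite{Kas}, selected by Gluskin's Gaussian method \cite{Gl}. The impossibility proofs use Minty's change of variables \cite{Mi}, a borderline case of Sard's theorem \cite{Ba}, a one-sided variant of the rank bound for perturbed identity matrices \cite{Al}, and the smoothing property of the Radon transform \cite{Na}. Gaining regularity by integrating an identity is a standard strategy for functional equations \cite{Ja}.

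Section~\ref{s:setting} sets up the problem. Sections~\ref{s:one} and~\ref{s:two} treat one and two outcomes. Section~\ref{s:est} covers estimation, and Section~\ref{s:disc} discusses limitations. The Appendix contains all proofs.

\section{Setting, estimands, and mean-centric sensitivity models}\label{s:setting}

\subsection{Setting and standard assumptions}

We use the setting of \cite{NSSO}. The covariates are $X$, the assignment is $Z\in\{0,1\}$, the potential outcomes are $Y_1,Y_0$, and $C=1$ marks compliers. We observe $(X,Z,ZC,Y)$ and assume

\begin{center}
\begin{tabular}{ll}
A0 (consistency): & $Y=Y_Z$,\\
A1 (ignorable assignment): & $Z\independent(C,Y_1,Y_0)\mid X$,\\
A2 (positivity): & $0<e(X)<1$, where $e(X):=\P(Z=1\mid X)$.
\end{tabular}
\end{center}

The outcome is integrable and takes values in $\Y\subset\R^d$. For one outcome ($d=1$), $\Y$ is an interval of positive length. For two outcomes ($d=2$), it is a product of two such intervals.

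A0--A2 identify the principal score $\pi(X):=\P(C=1\mid X)$, which we take to lie in $(0,1)$, and the law $F_X$ of $Y_0$ given $X$. They do not identify the \textit{departure from PI},
\[
\delta(X):=\E[Y_0\mid X,C=1]-\E[Y_0\mid X,C=0].
\]
If $\mu_0$ is the mean of $F_X$, the complier and noncomplier means are $\mu_0+(1-\pi)\delta$ and $\mu_0-\pi\delta$. The effects $\Delta_c:=\E[Y_1-Y_0\mid C=c]$ are therefore
\begin{equation}\label{e:effect}
\Delta_c=\Delta_c^{\rm PI}-(2c-1)\frac{\E[\pi(X)\{1-\pi(X)\}\delta(X)]}{\P(C=c)},\qquad c=0,1,
\end{equation}
where $\Delta_c^{\rm PI}$ is the value identified under PI, that is, under $\delta=0$.

Until Section~\ref{s:est} we fix a covariate value and drop it from the notation. Throughout,
\[
p:=\min(\pi,1-\pi).
\]

\subsection{Departures that the data allow}

A division of $F$ into compliers and noncompliers is a function $w(y)=\P(C=1\mid Y_0=y)$ with mean $\pi$. The data place no other restriction on $w$, because $Y_1$ can be drawn given $C$ from its treatment-arm law. So the possible departures form the set
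\[
D(\pi,F):=\left\{\frac{\E_F[\{w(Y)-\pi\}Y]}{\pi(1-\pi)}:\ 0\le w\le1,\ \E_F[w(Y)]=\pi\right\}.
\]
Define the check loss $\lambda_\pi(u):=u_+/\pi+u_-/(1-\pi)$, where $u_\pm=\max(\pm u,0)$. It satisfies
\[
|u|\le\lambda_\pi(u)\le|u|/p,\qquad \lambda_\pi(-u)=\lambda_{1-\pi}(u).
\]
The following lemma writes the trimming bounds in the variational form of \cite{RU}.

\begin{lemma}\label{l:support}
$D(\pi,F)$ is compact and convex and contains $0$. For $\theta\in\R^d$,
\[
U_\theta(F):=\max_{\delta\in D(\pi,F)}\theta\cdot\delta=\min_{t\in\Y}\E_F\big[\lambda_\pi\{\theta\cdot(Y-t)\}\big].
\]
The minimum is attained when $\theta\cdot t$ is a $(1-\pi)$-quantile of $\theta\cdot Y$.
\end{lemma}

For one outcome this gives $D(\pi,F)=[-U_{-1}(F),U_1(F)]$.

\subsection{Mean-centric models and their reach}

Let $f:\Y\to\R^k$ be a Borel function whose first $d$ coordinates are $y$ itself. It may depend on the covariate value and on $\pi$, but not on $F$. Below, ``every $F$'' means every law on $\Y$ under which $f$ is integrable.

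A \textit{mean-centric model of order $k$} assigns to each value $m=\E_F[f(Y)]$ a set $M(\pi,m)$ of departures, containing $0$. These are the departures that the analysis visits as its sensitivity parameter varies. The range of that parameter may itself depend on $\pi$ and $m$. The MR and GOR models of \cite{NSSO} have order 1, and their equal-variance SMD model has order 2.

The model is \textit{conflict-free} if
\[
M(\pi,\E_Ff)\subset D(\pi,F)\quad\text{for every }F.
\]
Its \textit{reach} at $\pi$ is the largest $r\in[0,1]$ such that
\[
r\,D(\pi,F)\subset\overline{\rm conv}\,M(\pi,\E_Ff)\quad\text{for every }F.
\]
The closed convex hull gives the model credit for limiting values, such as an infinite odds ratio. By \eqref{e:effect}, covering a fraction $r$ of the possible departures at each covariate value covers the same fraction of the way from $\Delta_c^{\rm PI}$ to each sharp bound on $\Delta_c$.

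\begin{proposition}[Criterion for reach]\label{p:dual}
For given $f$, $\pi$ and $r\in(0,1]$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some conflict-free model based on $f$ has reach at least $r$.
\item[(b)] $r\,D(\pi,F)\subset D(\pi,F')$ whenever $\E_Ff=\E_{F'}f$.
\item[(c)] For every $\theta\in\R^d$ and $t\in\Y$ there is $a\in\R^k$ such that
\begin{equation}\label{e:sandwich}
r\,\lambda_\pi\{\theta\cdot(y-t)\}\le a\cdot\{f(y)-f(t)\}\le\lambda_\pi\{\theta\cdot(y-t)\}\qquad\text{for all }y\in\Y.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{remark}[Outer bounds]
One may want bounds that never \textit{omit} a possible departure. The smallest such set computable from $m$ is the union of $D(\pi,F)$ over all $F$ with $\E_Ff=m$. Statement (b) says that this union always lies within the sharp set inflated by $1/r$ about the PI value. So each result on reach below is also a result on how tightly trimming bounds can be computed from $k$ regressions. Reach zero means that the inflation is unbounded.
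\end{remark}

\section{Sensitivity analysis for one outcome}\label{s:one}

\subsection{Using the mean, the variance and the outcome bounds}

We begin with the summaries used in \cite{NSSO}. For $\Y=[l,h]$, their GOR model rescales the two stratum means to $[0,1]$ and sets their odds ratio to $\rho$. Write $\delta^{\rm GOR}(\rho)$ for the resulting departure.

\begin{proposition}[Dispersion-corrected GOR]\label{p:gor}
Let $l<\mu_0<h$ and $\phi:=\sigma_0^2/\{(\mu_0-l)(h-\mu_0)\}\in[0,1]$. The departures that are possible for every law on $[l,h]$ with mean $\mu_0$ and variance $\sigma_0^2$ form exactly the closure of
\[
\{\phi\,\delta^{\rm GOR}(\rho):0<\rho<\infty\}.
\]
A conflict-free model that uses only the mean, or that uses only the mean and variance when $\Y$ is unbounded, contains no departure other than $0$.
\end{proposition}

Here $\phi$ is the quasi-binomial dispersion, which \cite{NSSO} already estimate for their SMD analysis. Multiplying the GOR departure by $\phi$ removes all conflict, and no conflict-free model based on the same summaries goes further. This corrected model can still cover an arbitrarily small part of $D(\pi,F)$. The next result shows that further moments would not change that.

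\subsection{The least number of regressions}

Call $g:\R\to\R^n$ a \textit{$b$-curve}, for $0<b<1$, if $g(0)=0$ and
\begin{equation}\label{e:curve}
b\,|y-t|\le\|g(y)-g(t)\|^2\le|y-t|\qquad\text{for all }y,t\in\R.
\end{equation}
Such a curve is continuous and nowhere differentiable, like the von Koch snowflake. Squared error after transformation by $g$ is comparable to absolute error before it. Mean squared error about any point can be computed from a fixed set of regressions, and this is what makes the curves useful here.

\begin{proposition}[Five regressions are necessary and sufficient]\label{p:five}
Let $d=1$ and $\pi\in(0,1)$.
\begin{enumerate}
\item[(i)] If all but at most three coordinates of $f$ are differentiable almost everywhere, every conflict-free model based on $f$ has reach $0$. This covers every model of order $k\le4$.
\item[(ii)] If $g$ is a $b$-curve in $\R^{k-2}$, then $f(y)=(y,g(y),\|g(y)\|^2)$ supports a conflict-free model with reach at least $2pb/(1-b+2pb)$. There is a $b$-curve in $\R^3$ for some $b>0$, so order $5$ gives positive reach.
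\end{enumerate}
\end{proposition}

The transformations in (ii) do not depend on $\pi$. Their means exist whenever $\E|Y|<\infty$, so no outcome bounds or higher moments are needed.

\subsection{The best reach with $k$ regressions}

Let $R_k(\pi)$ be the supremum of the reach over all conflict-free models of order $k$.

\begin{proposition}[Optimal reach]\label{p:rate}
Let $d=1$. There is an absolute constant $\kappa>0$ such that, for every interval $\Y$, every $k\ge5$ and every $\pi\in(0,1)$,
\[
\kappa\,p\,k^{3/2}\ \le\ \frac{R_k(\pi)}{1-R_k(\pi)}\ \le\ 1.22\,p\,k^{3/2}.
\]
For each $k$, one choice of $f$ attains the lower bound for all $\pi$.
\end{proposition}

No finite order has full reach. The order needed for reach $r\in(0,1)$ is, up to absolute constants,
\[
1+\left\{\frac{r}{(1-r)\,\pi(1-\pi)}\right\}^{2/3}.
\]
A rare stratum therefore raises the cost, even if the transformations are tailored to $\pi$. For example, reach $0.99$ requires at least 30 regressions when $\pi=0.5$, and at least 139 when $\pi=0.05$.

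\section{Joint sensitivity analysis for two outcomes}\label{s:two}

Studies usually report several outcomes. The illustration in \cite{NSSO}, for instance, includes both earnings and depressive symptoms. Each person has only one compliance type, so departures for two outcomes must come from the same division of the control arm. Two departures that are each possible need not be possible together.

\begin{proposition}[No finite number of regressions suffices]\label{p:two}
Let $d=2$ and $\pi\in(0,1)$. For every finite $k$ and every Borel $f:\Y\to\R^k$, every conflict-free model based on $f$ has reach $0$.
\end{proposition}

By Proposition~\ref{p:dual}, this says the following. Whatever regressions are chosen, there are two outcome distributions that agree on all of them, and a linear combination of the outcomes whose largest possible departure under one distribution exceeds any prescribed multiple of that under the other. This is so even for bounded outcomes.

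The reason for the contrast with Proposition~\ref{p:five} is geometric. Condition \eqref{e:sandwich} asks for functions with a kink on a prescribed zero set. For one outcome the zero sets are points, and a rough curve can supply a kink at each of them. For two outcomes the zero sets are lines, which cross. The proof averages along lines and then over the lines through a point. Each averaging gains half a derivative, and one full derivative rules out the kink.

\section{A five-regression sensitivity analysis}\label{s:est}

We return to one outcome and restore the covariates. A simple model with positive reach is obtained by modifying the SMD analysis.

\subsection{Identification}

Fix a $b$-curve $g$ in $\R^3$ and define
\[
\gamma(X):=\E[g(Y)\mid X,Z=0],\qquad V(X):=\E[\|g(Y)-\gamma(X)\|^2\mid X,Z=0].
\]
The total variance $V(X)$ takes the place of the standard deviation as the unit of departure:
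\begin{center}
A4-V (transformed variance):\qquad $\delta(X)=\eta\,V(X)$,\quad for $\eta\in[-1,1]$.
\end{center}
Put $q(X):=\pi(X)\{1-\pi(X)\}$ and $\vartheta:=\E[q(X)V(X)]$. By \eqref{e:effect}, under A4-V,
\[
\Delta_c=\Delta_c^{\rm PI}-(2c-1)\,\eta\,\vartheta/\P(C=c).
\]

\subsection{Estimation}

Influence function based estimators of $\Delta_c^{\rm PI}$ and $\P(C=c)$ are given in \cite{NSSO}, so only $\vartheta$ is new. With the argument $X$ suppressed, let
\[
\psi:=\frac{1-Z}{1-e}\,q\,\{\|g(Y)-\gamma\|^2-V\}+\frac Ze(1-2\pi)V(C-\pi)+qV.
\]
Let $\hat\psi$ be $\psi$ evaluated at estimates $\hat e,\hat\pi,\hat\gamma,\hat V$. Let $\hat\vartheta:=\P_n\hat\psi$ be its average over $n$ i.i.d.\ observations.

\begin{proposition}[Properties of the A4-V analysis]\label{p:est}
\leavevmode
\begin{enumerate}
\item[(i)] A4-V is conflict-free and has reach at least $bp/2$.
\item[(ii)] Suppose that $Y$ is bounded and that $e,\hat e$ are bounded away from $0$ and $1$. Suppose the nuisance estimates are uniformly bounded, $L_2$-consistent and fit on an independent sample, with
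\[
\|\hat\pi-\pi\|_2^2+\|\hat\gamma-\gamma\|_2^2+\|\hat e-e\|_2\|\hat\pi-\pi\|_2+(\|\hat e-e\|_2+\|\hat\pi-\pi\|_2)\|\hat V-V\|_2=o_p(n^{-1/2}).
\]
Then $\hat\vartheta-\vartheta=\P_n(\psi-\vartheta)+o_p(n^{-1/2})$, and $\E[\psi]=\vartheta$.
\end{enumerate}
\end{proposition}

Part (ii) allows the outcome to have atoms, and allows its conditional variance to vanish.

\section{Discussion}\label{s:disc}

For one outcome, conflict with the observed distribution is not inherent in the mean-centric approach. Five regressions avoid it while covering a fixed fraction of the possible departures, and more regressions bring that fraction toward one at the rate in Proposition~\ref{p:rate}. For two outcomes analyzed jointly, no such repair exists.

The negative results rest on two features of the problem. First, the transformations are fixed before $F$ is seen. Estimating a conditional quantile and then regressing a transformation built from it, as in \cite{PLY}, lies outside this class. Our results quantify what that extra stage buys. Second, reach is a worst case over all distributions on $\Y$. More may be possible under shape restrictions, and an outcome with finitely many levels is described completely by finitely many regressions.

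The positive results settle the threshold and the order of magnitude, but our constants $b$ and $\kappa$ are far too small for applied use. The value of $R_5(\pi)$ remains open. For a bounded outcome, the correction in Proposition~\ref{p:gor} is the one that can be used at once.

\begin{thebibliography}{99}\small
\bibitem{FR} Frangakis CE, Rubin DB. Principal stratification in causal inference. \textit{Biometrics.} 2002;58:21--29.
\bibitem{JS} Jo B, Stuart EA. On the use of propensity scores in principal causal effect estimation. \textit{Statistics in Medicine.} 2009;28:2857--2875.
\bibitem{DL} Ding P, Lu J. Principal stratification analysis using principal scores. \textit{Journal of the Royal Statistical Society B.} 2017;79:757--777.
\bibitem{NSSO} Nguyen TQ, Stuart EA, Scharfstein DO, Ogburn EL. Sensitivity analysis for principal ignorability violation in estimating complier and noncomplier average causal effects. \textit{Statistics in Medicine.} 2024. arXiv:2303.05032.
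\bibitem{HM} Horowitz JL, Manski CF. Identification and robustness with contaminated and corrupted data. \textit{Econometrica.} 1995;63:281--302.
\bibitem{ZR} Zhang JL, Rubin DB. Estimation of causal effects via principal stratification when some outcomes are truncated by ``death''. \textit{Journal of Educational and Behavioral Statistics.} 2003;28:353--368.
\bibitem{Lee} Lee DS. Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \textit{Review of Economic Studies.} 2009;76:1071--1102.
\bibitem{GBH} Gilbert PB, Bosch RJ, Hudgens MG. Sensitivity analysis for the assessment of causal vaccine effects on viral load in HIV vaccine trials. \textit{Biometrics.} 2003;59:531--541.
\bibitem{FDF} Franks AM, D'Amour A, Feller A. Flexible sensitivity analysis for observational studies without observable implications. \textit{Journal of the American Statistical Association.} 2020;115:1730--1746.
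\bibitem{PLY} Park S, Lu W, Yang S. Sharp sensitivity bounds and maximin policy learning under violations of principal ignorability. 2026. arXiv:2611.33585.
\bibitem{CHL} Chen X, Harhay MO, Li F. Beyond principal ignorability: Sharp sensitivity bounds for principal stratification. 2026. arXiv:2606.01669.
\bibitem{KS} Karlin S, Studden WJ. \textit{Tchebycheff Systems.} Interscience; 1966.
\bibitem{FK} Frongillo R, Kash IA. Elicitation complexity of statistical properties. \textit{Biometrika.} 2021;108:857--879.
\bibitem{As} Assouad P. Plongements lipschitziens dans $\R^n$. \textit{Bulletin de la Soci\'et\'e Math\'ematique de France.} 1983;111:429--448.
\bibitem{Ka} Kahane JP. H\'elices et quasi-h\'elices. In \textit{Mathematical Analysis and Applications, Part B.} Academic Press; 1981:417--433.
\bibitem{Kas} Kashin BS. Diameters of some finite-dimensional sets and classes of smooth functions. \textit{Mathematics of the USSR-Izvestiya.} 1977;11:317--333.
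\bibitem{Gl} Gluskin ED. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \textit{Mathematics of the USSR-Sbornik.} 1989;64:85--96.
\bibitem{Mi} Minty GJ. Monotone (nonlinear) operators in Hilbert space. \textit{Duke Mathematical Journal.} 1962;29:341--346.
\bibitem{Ba} Bates SM. Toward a precise smoothness hypothesis in Sard's theorem. \textit{Proceedings of the American Mathematical Society.} 1993;117:279--283.
\bibitem{Al} Alon N. Perturbed identity matrices have high rank: Proof and applications. \textit{Combinatorics, Probability and Computing.} 2009;18:3--15.
\bibitem{Na} Natterer F. \textit{The Mathematics of Computerized Tomography.} Wiley; 1986.
\bibitem{Ja} J\'arai A. \textit{Regularity Properties of Functional Equations in Several Variables.} Springer; 2005.
\bibitem{RU} Rockafellar RT, Uryasev S. Optimization of conditional value-at-risk. \textit{Journal of Risk.} 2000;2:21--41.
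\bibitem{Si} \v{S}id\'ak Z. Rectangular confidence regions for the means of multivariate normal distributions. \textit{Journal of the American Statistical Association.} 1967;62:626--633.
\end{thebibliography}

\appendix
\bigskip
\noindent{\Large\textbf{APPENDIX}}

\section{Some lemmas}

This section collects auxiliary results. Lemma~\ref{l:sard} is a form of Sard's theorem \cite{Ba}, and the existence statement in Lemma~\ref{l:koch} is due to Assouad \cite{As}. We include proofs to keep the paper self-contained.

\begin{lemma}\label{l:sard}
Let $A\subset\R^2$, and let $h:A\to\R$ satisfy $|h(x)-h(x')|\le K\|x-x'\|^2$ on $A$. Then $h(A)$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
We may assume that $A$ lies in a unit square. Extending $h$ by continuity, we may also assume that $A$ is closed. The part of $A$ in a square of side $s$ has an image of diameter at most $2Ks^2$. Hence null subsets of $A$ have null images, and it suffices to consider density points of $A$.

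Fix an integer $n$ and a density point $x$. Suppose $x'\in A$ is close enough to $x$. Then each point dividing the segment $[x,x']$ into $n$ equal parts is within $\|x-x'\|/n$ of $A$, since otherwise a disc of fixed relative size would miss $A$. So $x$ and $x'$ are joined in $A$ by $n$ steps of length at most $3\|x-x'\|/n$, and
\[
|h(x)-h(x')|\le 9K\|x-x'\|^2/n .
\]
Let $A_j$ be the set of $x\in A$ for which this holds for all $x'\in A$ within distance $1/j$. Partitioning the unit square into squares of diameter less than $1/j$ shows that $h(A_j)$ has outer measure at most $18K/n$. The $A_j$ increase and cover the density points, and outer measure is continuous along increasing unions. Now let $n\to\infty$.
\end{proof}

\begin{lemma}\label{l:koch}
For some $b>0$ there is a $b$-curve in $\R^3$.
\end{lemma}

\begin{proof}
For a segment $s$, let $Q(s)$ be the convex hull of $s$ and the disc of radius $|s|/4$ perpendicular to $s$ at its midpoint. This is a double cone of half-angle $\arctan(1/2)<45^\circ$. The cones of two distinct edges of $\mathbb Z^3$ meet only at a common endpoint, if there is one, and there they are separated by a positive angle.

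Walk from $(0,0,0)$ to $(1000,0,0)$ along the first axis. For $i=400,402,\dots,598$, replace the edge from $(i,0,0)$ to $(i+1,0,0)$ by a detour: take $4995$ steps of a self-avoiding path in $\{i\}\times\{0,\dots,99\}^2$, step to the plane $i+1$, and retrace the path in that plane. The walk is self-avoiding and has $N=10^6$ edges. The cones of all its edges lie in the cone of the segment joining its ends.

Shrink this picture by the factor $1000=\sqrt N$. Let $Q$ be the large cone, now on a unit segment, and let $S_j$ be a similarity that maps this directed segment onto the $j$th edge. By the contraction principle there is a continuous $\zeta:[0,1]\to Q$, joining the tips of $Q$, with
\[
\zeta\{(j-1+u)/N\}=S_j\zeta(u),\qquad 0\le u\le1,\quad 1\le j\le N.
\]
An $N$-adic interval $J$ has an image of diameter at most $|J|^{1/2}$, so $\|\zeta(y)-\zeta(t)\|\lesssim|y-t|^{1/2}$.

For the reverse bound, note that $\zeta([1/N,1])$ lies in cones that avoid $\zeta(0)$. Scaling gives $\|\zeta(u)-\zeta(0)\|\gtrsim\sqrt u$, and the same holds at the endpoint $1$. For general $t<y$, self-similarity lets us assume that no interval $[(j-1)/N,j/N]$ contains both. If they lie in nonconsecutive intervals, their images lie in disjoint cones and are a fixed distance apart. If they lie in consecutive intervals with common endpoint $u$, the angle between the cones gives
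\[
\|\zeta(y)-\zeta(t)\|\gtrsim\|\zeta(y)-\zeta(u)\|+\|\zeta(u)-\zeta(t)\|\gtrsim(y-t)^{1/2}.
\]

The maps $y\mapsto\sqrt{2n}\,\{\zeta(1/2+y/(2n))-\zeta(1/2)\}$ obey the same two bounds on $[-n,n]$. Take a subsequential limit by the Arzel\`a--Ascoli theorem, and rescale it.
\end{proof}

\begin{lemma}\label{l:vector}
Given finitely many unit vectors $u_1,u_2,\dots$ in $\R^{2m}$, there is a unit vector $v$ with $v\cdot u_i=0$ for $i\le m$ and $|v\cdot u_i|\le3\sqrt{2i}/m$ for $i>m$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be standard Gaussian on an $m$-dimensional subspace orthogonal to the $u_i$ with $i\le m$. \v{S}id\'ak's inequality \cite{Si} states that $\P(|\xi_i|\le x_i\text{ for all }i)\ge\prod_i\P(|\xi_i|\le x_i)$ for any centered Gaussian vector $(\xi_i)$. Since $\P(|\Gamma\cdot u_i|>x)\le \exp(-x^2/2)$,
\[
\P\big(|\Gamma\cdot u_i|\le\sqrt{2i/m}\text{ for all }i>m\big)\ge\prod_{i>m}(1-e^{-i/m})\ge\exp\Big\{m\int_1^\infty\log(1-e^{-x})\,dx\Big\}>e^{-0.41m}.
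\]
The chi-square Chernoff bound gives $\P(\|\Gamma\|^2\le m/9)\le(e/9)^{m/2}<e^{-0.59m}$. So some $\Gamma$ satisfies all the constraints and has $\|\Gamma\|>\sqrt m/3$. Take $v=\Gamma/\|\Gamma\|$.
\end{proof}

\begin{lemma}\label{l:curve}
There is an absolute $\kappa_0>0$ such that, for every $n\ge3$, $\R^n$ contains a $b$-curve with $b/(1-b)\ge\kappa_0n^{3/2}$.
\end{lemma}

\begin{proof}
Lemma~\ref{l:koch} covers any bounded range of $n$. After rescaling, it therefore suffices to find $g:\R\to\R^{2m}$ with $g(0)=0$ and
\begin{equation}\label{e:near}
\big|\,\|g(y)-g(t)\|^2-|y-t|\,\big|\lesssim m^{-3/2}|y-t|,
\end{equation}
where implied constants in this proof are absolute.

\smallskip\noindent\textit{Part 1: One vector for each dyadic interval.}
For dyadic intervals of $\R$, write $J\prec I$ if $J$ is longer than $I$, or has the same length and lies to its left. For $J\prec I$ put
\[
N(I,J):=\big\{1+{\rm dist}(I,J)/|J|\big\}\,(|J|/|I|)^{1/4}.
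\]
Fix $I$ and $x>0$. At most $3x2^{-j/4}$ intervals $J$ of length $2^j|I|$ have $N(I,J)\le x$. Summing over $j\ge0$, at most $19x$ intervals $J\prec I$ do.

Put $K=m/19$ and $\omega(x)=K^{-1}\sqrt x\,1\{x>K\}$. The function $\omega$ is nondecreasing, and $\omega(x)\le xK^{-3/2}$. We claim that there are unit vectors $v_I\in\R^{2m}$ with
\begin{equation}\label{e:inner}
|v_I\cdot v_J|\le\omega\{N(I,J)\}\qquad\text{whenever }J\prec I.
\end{equation}
For a finite family of intervals, choose the vectors in the order $\prec$. To choose $v_I$, list the earlier $v_J$ by increasing $N(I,J)$ and apply Lemma~\ref{l:vector}. The $i$th vector in the list has $i\le19N(I,J)$, and $3\sqrt{38}<19$, so \eqref{e:inner} holds. A diagonal subsequence extends the choice to all dyadic intervals.

\smallskip\noindent\textit{Part 2: The curve.}
Let $(h_I)$ be the orthonormal Haar basis of $L_2(\R)$, and set
\[
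g(y):=\sum_I\Big(\int_0^yh_I\Big)v_I .
\]
Fix $t<y$, and put $s=y-t$ and $c_I=\int_t^yh_I$. A coefficient $c_I$ is nonzero only if $I$ contains $t$ or $y$ in its interior. So at most two are nonzero at each length, and
\[
|c_I|\le\min(|I|^{1/2},\,s|I|^{-1/2}).
\]
In particular the series converges absolutely. By Parseval's identity, $\sum_Ic_I^2=s$. The left side of \eqref{e:near} is thus at most $2\sum_{J\prec I}|c_Ic_J|\,\omega\{N(I,J)\}$. Every contributing pair has ${\rm dist}(I,J)\le s$.

First take the pairs with $|J|=L\le s$ and $|I|=2^{-j}L$. There are at most four for each $(L,j)$. They have $|c_Ic_J|\le2^{-j/2}L$ and $N(I,J)\le z_j/L$, where $z_j=2^{1+j/4}s$. Summing over dyadic $L$,
\[
\sum_LL\,\omega(z_j/L)=K^{-1}\sqrt{z_j}\sum_{L<z_j/K}\sqrt L\le4z_jK^{-3/2}.
\]
Since $\sum_{j\ge0}2^{-j/2}z_j\lesssim s$, these pairs contribute $O(sK^{-3/2})$.

The remaining pairs have $|J|>s$, and so $N(I,J)\le2(|J|/|I|)^{1/4}$. They contribute at most
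\[
4K^{-3/2}\Big(\sum_{|J|>s}|c_J||J|^{1/4}\Big)\Big(\sum_I|c_I||I|^{-1/4}\Big)\lesssim K^{-3/2}s^{3/4}s^{1/4}.
\]
This proves \eqref{e:near}.
\end{proof}

\section{Proofs for Section~\ref{s:setting} -- Criterion for reach}

\begin{proof}[Proof of Lemma~\ref{l:support}]
The admissible $w$ form a convex, weak-$*$ compact subset of $L_\infty(F)$, and $D(\pi,F)$ is a continuous affine image of it. The choice $w=\pi$ gives $0$. For every admissible $w$ and every $t$,
\[
\theta\cdot\delta=\frac{\E_F[\{w(Y)-\pi\}\,\theta\cdot(Y-t)]}{\pi(1-\pi)}\le\E_F\big[\lambda_\pi\{\theta\cdot(Y-t)\}\big].
\]
Equality holds if $w=1$ where $\theta\cdot(y-t)>0$ and $w=0$ where $\theta\cdot(y-t)<0$. When $\theta\cdot t$ is a $(1-\pi)$-quantile of $\theta\cdot Y$, the value of $w$ on the remaining set can be chosen so that $\E_Fw=\pi$. Such a $t\in\Y$ exists because $\theta\cdot\Y$ is an interval.
\end{proof}

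\begin{proof}[Proof of Proposition~\ref{p:dual}]
\textit{(a) implies (b).} If $F$ and $F'$ share the regression value $m$, then $rD(\pi,F)\subset\overline{\rm conv}\,M(\pi,m)\subset D(\pi,F')$.

\smallskip\noindent\textit{(b) implies (a).} Take $M(\pi,m)=r\bigcup_{F:\,\E_Ff=m}D(\pi,F)$.

\smallskip\noindent\textit{(c) implies (b).} Suppose $\E_Ff=\E_{F'}f$. Integrate the left inequality of \eqref{e:sandwich} under $F$ and the right one under $F'$, and minimize over $t$. This gives $rU_\theta(F)\le U_\theta(F')$ for all $\theta$, which is (b).

\smallskip\noindent\textit{(b) implies (c).} Fix $\theta$ and $t$. Write $u(y)=f(y)-f(t)$ and $\Lambda(y)=\lambda_\pi\{\theta\cdot(y-t)\}$. Let $G,G'$ be finitely supported nonnegative measures on $\Y$. We claim that
\begin{equation}\label{e:cone}
\int u\,dG=\int u\,dG'\quad\Longrightarrow\quad r\int\Lambda\,dG\le\int\Lambda\,dG'.
\end{equation}
Scale both measures by one factor so that their masses are at most $p$. Complete them to probability laws $F,F'$ by adding mass at $t$. Then $\E_Ff=\E_{F'}f$, and $\theta\cdot t$ is a $(1-\pi)$-quantile under both laws. Lemma~\ref{l:support} gives $U_\theta(F)=\int\Lambda\,dG$ and $U_\theta(F')=\int\Lambda\,dG'$, so (b) yields \eqref{e:cone}.

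On the linear span of $u(\Y)$ define
\[
\Phi(v):=\inf\Big\{\int\Lambda\,dG'-r\int\Lambda\,dG:\ \int u\,d(G'-G)=v\Big\}.
\]
This function is subadditive and positively homogeneous. By \eqref{e:cone}, $\Phi(0)=0$, and hence $\Phi$ is finite. The Hahn--Banach theorem gives $a$ with $a\cdot v\le\Phi(v)$ on the span. Taking $G=0$ and $G'$ a unit mass at $y$ gives $a\cdot u(y)\le\Lambda(y)$. Exchanging the two measures gives $a\cdot u(y)\ge r\Lambda(y)$.
\end{proof}

\section{Proofs for Section~\ref{s:one} -- One outcome}

\begin{proof}[Proof of Proposition~\ref{p:gor}]
Rescale so that $[l,h]=[0,1]$. Consider the $2\times2$ table of $C$ and a binary variable $B$, with means $\pi$ and $\mu_0$ and odds ratio $\rho$. With $w_j=\P(C=1\mid B=j)$,
\[
\delta^{\rm GOR}(\rho)=(w_1-w_0)\,\mu_0(1-\mu_0)/\{\pi(1-\pi)\}.
\]
The function $w(y)=w_0+(w_1-w_0)y$ is admissible for every $F$ with mean $\mu_0$. Its departure is $(w_1-w_0)\sigma_0^2/\{\pi(1-\pi)\}=\phi\,\delta^{\rm GOR}(\rho)$.

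As $\rho$ varies, the table runs over all tables with these margins and positive cells. So $\delta^{\rm GOR}(\rho)$ fills an interval with upper end $\min\{(1-\mu_0)/(1-\pi),\,\mu_0/\pi\}$. There are laws with mean $\mu_0$ and variance $\sigma_0^2$ supported on $\{0,\,\mu_0+\sigma_0^2/\mu_0\}$ and on $\{\mu_0-\sigma_0^2/(1-\mu_0),\,1\}$. Stratum means lie in the convex hull of the support, so these laws force
\[
(1-\pi)\delta\le\sigma_0^2/\mu_0=\phi(1-\mu_0)\qquad\text{and}\qquad\pi\delta\le\sigma_0^2/(1-\mu_0)=\phi\mu_0 .
\]
This matches the upper end. Exchanging the strata matches the lower end.

If only the mean is used, a point mass at $\mu_0$ forces $\delta=0$. On the original scale, the bounds above give $|\delta|\le\sigma_0^2/\{p\max(h-\mu_0,\mu_0-l)\}$. If $\Y$ is unbounded, apply this to subintervals $[l,h]$ of increasing length.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:five}]
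\textit{Part 1: Three rough transformations are not enough.}
Collect the exceptional coordinates of $f$ in $\tilde f:\Y\to\R^3$, padding with zeros if needed. Suppose the reach is $r>0$. Let $t$ be an interior point at which all other coordinates are differentiable. By \eqref{e:sandwich} with $\theta=1$, there are $\beta_t\in\R$ and $a_t\in\R^3$ such that
\[
\beta_t(y-t)+a_t\cdot\{\tilde f(y)-\tilde f(t)\}\ge\tfrac r2|y-t|\qquad\text{for all $y$ near $t$}.
\]
A linear function cannot satisfy this on both sides of $t$, so $a_t\ne0$. Divide the inequality by the absolute value of a nonzero coordinate of $a_t$, and keep the names $\beta_t,a_t$.

Sort these $t$ into countably many classes, according to the index and sign of that coordinate and to rational lower bounds on the resulting constant and on the radius of the neighborhood. Split each class further so that $t$ and $\beta_t$ lie in short intervals. Some class $E$ has positive outer measure. After permuting the coordinates of $\tilde f$ and possibly changing a sign, write $\tilde f=(v,v_3)$ and $a_t=(-\alpha_t,1)$, with $v$ and $\alpha_t$ taking values in $\R^2$. For some $\epsilon>0$ and all $t,y\in E$, we then have $|\beta_t-\beta_y|\le\epsilon$ and
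\[
\beta_t(y-t)+v_3(y)-v_3(t)-\alpha_t\cdot\{v(y)-v(t)\}\ge\epsilon|y-t|.
\]
Add the same inequality with $t$ and $y$ exchanged. The terms in $v_3$ cancel, and
\[
(\alpha_y-\alpha_t)\cdot\{v(y)-v(t)\}\ge\epsilon|y-t|.
\]
Put $z(t)=\alpha_t+v(t)\in\R^2$. Since $\|x+x'\|^2\ge4x\cdot x'$, we get $\|z(y)-z(t)\|^2\ge4\epsilon|y-t|$ on $E$. So $z$ is injective on $E$, and its inverse satisfies the hypothesis of Lemma~\ref{l:sard}. Hence $E$ has measure zero, a contradiction.

\smallskip\noindent\textit{Part 2: The construction.}
Let
\[
r=\frac{2pb}{1-b+2pb},\qquad A=\frac{p}{1-b+2pb}.
\]
Direct calculation gives $A\le1/2$, $p-A(1-b)=rp$ and $A(1+b)-p=r(1-p)$. Let $u$ denote either $y-t$ or $t-y$, and put
\[
\chi(y):=A\|g(y)-g(t)\|^2+(A-p)u.
\]
This is a linear function of $f(y)-f(t)$, because
\[
\|g(y)-g(t)\|^2=\|g(y)\|^2-\|g(t)\|^2-2g(t)\cdot\{g(y)-g(t)\}.
\]
By \eqref{e:curve}, $rp|u|\le\chi\le p|u|$ when $u\le0$, and $r(1-p)u\le\chi\le(1-p)u$ when $u\ge0$. So $\chi/\{p(1-p)\}$ lies between $r\lambda_p(u)$ and $\lambda_p(u)$. The two choices of $u$ give \eqref{e:sandwich} for $\theta=\pm1$, and other $\theta$ follow by homogeneity. Proposition~\ref{p:dual} and Lemma~\ref{l:koch} complete the proof.
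\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:rate}]
\textit{Part 1: Lower bound.}
The reach in Proposition~\ref{p:five}(ii) has odds $2pb/(1-b)$. Apply Lemma~\ref{l:curve} with $n=k-2\ge3k/5$.

\smallskip\noindent\textit{Part 2: Upper bound.}
Suppose a conflict-free model of order $k$ has reach $r>0$. For one of $\theta=\pm1$ we have $\lambda_\pi(\theta u)=\lambda_p(u)$. Multiply the corresponding function in \eqref{e:sandwich} by $p(1-p)$ and add $rp(y-t)$. For each $t$ this gives a function $\chi_t$ in the span of $1,f_1,\dots,f_k$ such that
\begin{align*}
r(y-t)&\le\chi_t(y)\le y-t &&\text{for }y\ge t,\\
0&\le\chi_t(y)\le(1-r)\,p\,(t-y) &&\text{for }y\le t.
\end{align*}

Take points $y_0<\dots<y_N$ in $\Y$ with equal spacing $\epsilon$, where $N>k+1$. For $\tau>0$ define the $N\times N$ matrix
\[
B_{ij}:=e^{\tau(j-i)}\,\chi_{y_{i-1}}(y_j)/\epsilon .
\]
The exponential factor only rescales rows and columns, so $B$ has rank at most $k+1$. Write $B=T+L$, where $T$ holds the entries with $j\ge i$ and $L$ holds those with $j<i$.

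The matrix $T$ is triangular with diagonal entries at least $r$, so $\det T\ge r^N$. Its entries lie in $[0,Ne^{\tau N}]$, so its operator norm is at most $N^2e^{\tau N}$. In each row of $L$, the sum of squared entries is at most
\[
(1-r)^2p^2e^{-2\tau}\sum_{j\ge0}j^2e^{-2\tau j}=(1-r)^2p^2e^{-2\tau}\frac{\cosh\tau}{4\sinh^3\tau}\le\frac{(1-r)^2p^2e^{-2\tau}}{4\tau^3}=:s^2 .
\]
The last step uses $\tau^3\cosh\tau\le\sinh^3\tau=(\sinh3\tau-3\sinh\tau)/4$, which follows by comparing power series.

Let $\sigma_j$ denote singular values in decreasing order. Since $T+L$ has rank at most $k+1$, Weyl's inequality gives $\sigma_{k+1+j}(T)\le\sigma_j(L)$. Also $\sum_j\sigma_j(L)^2\le Ns^2$. By the inequality of arithmetic and geometric means,
\[
r^N\le\prod_{j=1}^N\sigma_j(T)\le\big(N^2e^{\tau N}\big)^{k+1}\left(\frac{Ns^2}{N-k-1}\right)^{(N-k-1)/2}.
\]
Take $N$th roots and let $N\to\infty$:
\[
r\le e^{\tau(k+1)}s=(1-r)\,p\,\frac{e^{\tau k}}{2\tau^{3/2}}.
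\]
With $\tau=3/(2k)$ this gives $r/(1-r)\le\tfrac12(2e/3)^{3/2}\,p\,k^{3/2}<1.22\,p\,k^{3/2}$.
\end{proof}

\section{Proof for Section~\ref{s:two} -- Two outcomes}

\begin{proof}[Proof of Proposition~\ref{p:two}]
Suppose the reach is $r>0$. Write $y=(x,z)$, and let $\Omega\subset\Y$ be a bounded open square. Define a bounded Borel map $u=(u_0,\dots,u_k)$ on $\R^2$ by
\[
u(y):=(1,f(y))/\|(1,f(y))\|\quad\text{on }\Omega,\qquad u:=0\quad\text{elsewhere}.
\]
Then $u_0>0$ on $\Omega$. Identify the line $z=\alpha x+\beta$ with $\ell=(\alpha,\beta)$. If $\ell$ meets $\Omega$, apply \eqref{e:sandwich} with $\theta=(-\alpha,1)$ and $t\in\ell\cap\Omega$. This gives $a_\ell\in\R^{k+1}$ with
\begin{equation}\label{e:kink}
a_\ell\cdot u=0\ \text{ on }\ell,\qquad a_\ell\cdot u(x,z)\ge r\,|z-\alpha x-\beta|\,u_0(x,z)\ \text{ on }\Omega .
\end{equation}
We will not need $\ell\mapsto a_\ell$ to be measurable.

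\smallskip\noindent\textit{Part 1: Two facts about averaging.}
For a function $v$ of two variables, let $\tilde v$ be its Fourier transform in the second variable, and put
\[
[v]_s^2:=\iint|\xi|^{2s}|\tilde v(x,\xi)|^2\,dx\,d\xi .
\]
For bounded, compactly supported $v$, let $T_\pm v(\alpha,\beta):=\int v(x,\beta\pm\alpha x)\,dx$. Then $\widetilde{T_\pm v}(\alpha,\xi)=\int e^{\pm i\alpha x\xi}\tilde v(x,\xi)\,dx$. By Plancherel's theorem, $\int|\widetilde{T_\pm v}(\alpha,\xi)|^2d\alpha$ is a constant multiple of $|\xi|^{-1}\int|\tilde v(x,\xi)|^2dx$. Hence
\begin{equation}\label{e:gain}
[T_\pm v]_{s+1/2}={\rm const}\cdot[v]_s .
\end{equation}
We apply this entrywise to matrices.

The second fact is linear algebra.
\begin{quote}
$(*)$ If $S=\int S_x\,dx$ with each $S_x$ positive semidefinite, then ${\rm range}\,S_x\subset{\rm range}\,S$ for almost every $x$.
\end{quote}
Indeed, if $Sv=0$ then $v^\top S_xv=0$, and so $S_xv=0$, for almost every $x$. Apply this to a basis of $\ker S$.

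\smallskip\noindent\textit{Part 2: Averaging along lines.}
Let $G:=T_+(uu^\top)$. Thus $G(\ell)$ is the integral of $uu^\top$ along $\ell$. It is bounded and positive semidefinite, and $[G]_{1/2}<\infty$ by \eqref{e:gain}. By \eqref{e:kink}, $a_\ell\in\ker G(\ell)$.

Let $m$ be the largest integer for which
\[
\mathcal L:=\{\ell:|\alpha|<1,\ {\rm rank}\,G(\ell)=m\}
\]
has positive measure. Then $m\ge1$, so each line in $\mathcal L$ meets $\Omega$ in a segment of positive length. Let $e_j(S)$ be the $j$th elementary symmetric function of the eigenvalues of a matrix $S$, and put
\[
Q(S):=\sum_{j=0}^m(-1)^je_{m-j}(S)\,S^j .
\]
This is a polynomial in the entries of $S$, with $Q(0)=0$. Suppose $S$ is positive semidefinite of rank at most $m$, with largest eigenvalues $s_1,\dots,s_m$. Then $Q(S)=\prod_{i\le m}(s_iI-S)$, which is $s_1\cdots s_m$ times the orthogonal projection onto $\ker S$.

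Define $W(\ell):=Q\{G(\ell)\}$ if $|\alpha|<1$ and ${\rm rank}\,G(\ell)\le m$, and $W(\ell):=0$ otherwise. Then $W$ is Borel, bounded, compactly supported and positive semidefinite. Moreover $WG=0$ everywhere, and
\begin{equation}\label{e:range}
a_\ell\in\ker G(\ell)={\rm range}\,W(\ell)\qquad\text{for }\ell\in\mathcal L .
\end{equation}
We also have $[W]_{1/2}<\infty$. To see this, recall that $[v]_{1/2}^2$ is a constant multiple of
\[
\iiint\frac{|v(\alpha,\beta)-v(\alpha,\beta')|^2}{|\beta-\beta'|^2}\,d\beta\,d\beta'\,d\alpha ,
\]
that $Q$ is Lipschitz on bounded sets, and that $W=Q(G)$ almost everywhere on $|\alpha|<1$.

\smallskip\noindent\textit{Part 3: Averaging over lines through a point.}
Let
\[
H(x,z):=T_-W(x,z)=\int W(\alpha,z-\alpha x)\,d\alpha .
\]
This symmetric matrix field has three properties.

First, $[H]_1<\infty$ by \eqref{e:gain}. So for almost every $x$, the map $z\mapsto H(x,z)$ agrees almost everywhere with an absolutely continuous function.

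Second, $H(y)u(y)=0$ for almost every $y$. Indeed, by $(*)$, $u(y)\in{\rm range}\,G(\ell)$ for almost every $y$ on each line $\ell$, and at those points $W(\ell)u(y)=0$. Now use Fubini's theorem and the measure-preserving substitution $(x,\alpha,\beta)\mapsto(x,\alpha,\alpha x+\beta)$.

Third, let $\Omega'$ be the set of $(x,z)\in\Omega$ such that $(\alpha,z-\alpha x)\in\mathcal L$ for a set of $\alpha$ of positive measure. By the same substitution, $\Omega'$ has positive measure. By $(*)$ and \eqref{e:range}, through each $y\in\Omega'$ there passes a line $\ell$ with $a_\ell\in{\rm range}\,H(y)$.

\smallskip\noindent\textit{Part 4: The contradiction.}
Choose $x$ such that the section of $\Omega'$ at $x$ has positive measure, $H(x,\cdot)$ has an absolutely continuous version $\bar H$, and $H(x,\cdot)u(x,\cdot)=0$ almost everywhere. In this section choose $z$ at which $\bar H$ is differentiable, $\bar H(z)=H(x,z)$, and $u(x,\cdot)$ is approximately continuous. Almost every $z$ has these properties.

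Take a line $\ell$ through $(x,z)$ and a vector $v$ with $a_\ell=\bar H(z)v$. As $\epsilon\to0$ through a set that has density one at $0$,
\begin{align*}
a_\ell\cdot u(x,z+\epsilon)&=v^\top\{\bar H(z)-\bar H(z+\epsilon)\}\,u(x,z+\epsilon)\\
&=-\epsilon\,v^\top\bar H'(z)\,u(x,z)+o(|\epsilon|).
\end{align*}
By \eqref{e:kink}, the left side is at least $r\,u_0(x,z)|\epsilon|+o(|\epsilon|)$, and $u_0(x,z)>0$. A linear function of $\epsilon$ cannot satisfy this for both signs of $\epsilon$.
\end{proof}

\section{Proof for Section~\ref{s:est} -- The five-regression analysis}

\begin{proof}[Proof of Proposition~\ref{p:est}]
(i) Fix $X$, and let $Y,Y'$ be independent with law $F_X$. The mean minimizes squared error. So for $\theta=\pm1$, \eqref{e:curve} and Lemma~\ref{l:support} give
\[
V\le\inf_t\E\|g(Y)-g(t)\|^2\le\inf_t\E|Y-t|\le U_\theta(F_X).
\]
Hence the model is conflict-free. The reach follows from
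\[
V=\tfrac12\E\|g(Y)-g(Y')\|^2\ge\tfrac b2\E|Y-Y'|\ge\tfrac b2\inf_t\E|Y-t|\ge\tfrac{bp}2U_\theta(F_X).
\]

(ii) Condition on the sample used to fit the nuisance functions, and write $\hat q=\hat\pi(1-\hat\pi)$. We have
\[
\E[\|g(Y)-\hat\gamma\|^2\mid X,Z=0]=V+\|\hat\gamma-\gamma\|^2,\qquad(1-2\hat\pi)(\pi-\hat\pi)=q-\hat q+(\hat\pi-\pi)^2 .
\]
Substituting these identities,
\begin{align*}
\E[\hat\psi\mid X]-qV={}&\frac{\hat e-e}{1-\hat e}\,\hat q\,(V-\hat V)+\frac{1-e}{1-\hat e}\,\hat q\,\|\hat\gamma-\gamma\|^2+\frac{e-\hat e}{\hat e}(1-2\hat\pi)\hat V(\pi-\hat\pi)\\
&+(\hat V-V)(q-\hat q)+\hat V(\hat\pi-\pi)^2 .
\end{align*}
At the true nuisance functions the right side is zero, so $\E[\psi]=\vartheta$. In general, the Cauchy--Schwarz inequality and the rate condition give $\E[\hat\psi]-\vartheta=o_p(n^{-1/2})$. Boundedness and consistency give $\|\hat\psi-\psi\|_2=o_p(1)$. Chebyshev's inequality then gives $(\P_n-\E)(\hat\psi-\psi)=o_p(n^{-1/2})$. Adding the two remainders proves the expansion.
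\end{proof}

\end{document}
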